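\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The proportional tail model with a growing number of covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the proportional tail model with a fixed number of covariates, Bobbia, Dombry and Varron proved that the Hill estimator and the estimator of the integrated skedasis function are jointly asymptotically normal. We show that this Gaussian approximation, in the uniform norm, persists when the number $d$ of covariates grows with the expected number $k$ of exceedances. It does so for the same data-driven thresholds and under a weaker bias condition. For independent continuous covariates and a skedasis function bounded away from zero and infinity, we find the critical dimension: the approximation holds if $d\le 2^{\sqrt{\log_2k}}/\log k$ and fails if $d\ge 2^{\sqrt{\log_2k}}\log k$. For an arbitrary law of the covariates, it holds if $d=o\big((\log k)^3/(\log\log k)^6\big)$.
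\end{abstract}

\section{Introduction and main results}

\subsection{Framework}

Extreme quantile regression describes the far tail of a response $Y$ given a covariate $X\in\R^d$. Only the few largest responses carry information on this tail, so some structure has to be assumed. In the proportional tail model, all conditional tails are asymptotically multiples of a single Pareto-type tail. The parameters are then an extreme value index and a multiplier, the skedasis function.

The model was introduced by Einmahl, de Haan and Zhou \cite{EdHZ} with time as the covariate. Bobbia, Dombry and Varron \cite{BDV} extended it to random covariates. Their main theorem gives a joint Gaussian limit for the estimators of the index and of the integrated skedasis function, at any threshold that is equivalent in probability to a deterministic one. The same authors studied Wasserstein couplings of exceedances \cite{BDV2} and Donsker theorems for related random measures \cite{BDV3}. Other work treats serial dependence \cite{BJ}, censoring \cite{BH} and more general heterogeneity \cite{DHS}.

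Since exceedances are scarce, the number $d$ of covariates need not be negligible compared with the number $k$ of exceedances. This paper asks how large $d$ may be in the theorem of \cite{BDV}. We know of no answer even for the ordinary empirical distribution function of $k$ independent vectors. The strong approximations of Massart \cite{Massart} and Rio \cite{Rio} have order $k^{-1/(2d)}$ up to logarithms; see \cite{CY,CMU} for recent developments. Even with constants ignored, this rate tends to zero only if $d=o(\log k)$. Approximations of suprema and of rectangle probabilities \cite{CCK,CCKK} allow $d$ to be a power of $k$, but they do not approximate the process itself. We shall see that the limit for the process lies strictly between these two scales.

Section~\ref{sec:model} states the extension of the theorem of \cite{BDV}, and Section~\ref{sec:critical} a matching negative result. Section~\ref{sec:coupling} compares the exceedances with a sample from the limit model, and that sample with a Gaussian process. The theorems are proved in Section~\ref{sec:proofs}. Two Gaussian lemmas are left to the appendix.

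\subsection{The proportional tail model}\label{sec:model}

For each $n$, let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)\in\R^d\times\R$. Both $d=d_n\ge1$ and the law of $(X,Y)$ may depend on $n$. The extreme value index $\gamma=1/\alpha>0$ is fixed. Let $\bar F$ be the survival function of $Y$, and $\bar F_x$ that of $Y$ given $X=x$. The model says that $\bar F$ is regularly varying with index $-\alpha$ and that $\bar F_x(y)/\bar F(y)$ is close to $\sigma(x)$ for large $y$, where $\sigma$ is a density with respect to the law $\mathbf P_X$ of $X$. We write $C$ both for the probability measure $\sigma(x)\mathbf P_X(dx)$ and for its distribution function, the integrated skedasis function:
\[
C(x)=C(O_x),\qquad O_x:=\{u\in\R^d:u\le x\},\qquad x\in\mathbb X:=(-\infty,\infty]^d .
\]

We need the model only in the following quantitative form. For a deterministic level $y_n>0$, put $p_n:=\bar F(y_n)$, $k:=np_n$ and
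\[
a_n:=\sup_{z\ge1/2}z^{-\alpha}\big\|\mathbf P_{X|Y>zy_n}-C\big\|_{TV}
+\sup_{z\ge1/2}\left|\frac{\bar F(zy_n)}{z^{-\alpha}p_n}-1\right| .
\]
The threshold $\mathbf y_n$ may depend on the data in any way. Throughout the paper we assume that
\begin{equation}\label{H}
k\to\infty,\qquad \sqrt k\,a_n\to0,\qquad \mathbf y_n/y_n\to1\ \text{ in probability}.
\end{equation}
With $N_n:=\#\{i:Y_i>\mathbf y_n\}$, the estimators of \cite{BDV} are
\[
\widehat C_n(x):=\frac1{N_n}\sum_{i=1}^n\one_{\{X_i\le x,\,Y_i>\mathbf y_n\}},\qquad
\hat\gamma_n:=\frac1{N_n}\sum_{i=1}^n\log\Big(\frac{Y_i}{\mathbf y_n}\Big)\one_{\{Y_i>\mathbf y_n\}} .
\]
By monotonicity and Chebyshev's inequality, \eqref{H} implies that $N_n/k\to1$ in probability. We study
\[
T_n:=\sqrt{N_n}\,\big(\widehat C_n-C,\ \hat\gamma_n-\gamma\big),
\]
with $T_n:=0$ if $N_n=0$. It takes values in $\mathbb D:=\ell^\infty(\mathbb X)\times\R$, normed by $\|(h,t)\|:=\max(\|h\|_\infty,|t|)$. Let $\W_n$ be the pair formed by a $C$-Brownian bridge $B$ and an independent $\mathcal N(0,\gamma^2)$ variable.

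As the space changes with $n$, we replace weak convergence by the bounded Lipschitz distance
\[
\rho(T,T'):=\sup_\Phi\big|\E\Phi(T)-\E\Phi(T')\big| .
\]
Here $\Phi$ ranges over the $1$-Lipschitz functions with values in $[0,1]$, and expectations are outer expectations where necessary. Finally, let
\[
D(k):=2^{\sqrt{\log_2k}} .
\]
This grows faster than every power of $\log k$ and more slowly than every positive power of $k$.

\begin{theorem}\label{thm:main}
Assume \eqref{H} and one of the following conditions.
\begin{enumerate}
\item[(a)] The law $C$ is arbitrary and $d=o\big((\log k)^3/(\log\log k)^6\big)$.
\item[(b)] $C\le\Pi_1+\dots+\Pi_K$ for some $K=K_n$ product probability measures on $\R^d$, not necessarily distinct, and $d\sqrt K\le D(k)/\log k$.
\item[(c)] There are a constant $\kappa\ge1$ and probability measures $\mu_j$ on $\R$ such that $\sigma\le\kappa$ and the coordinates of $X$ satisfy, almost surely,
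\begin{equation}\label{regular}
\kappa^{-1}\mu_j\le\mathcal L\big(X^{(j)}\,\big|\,X^{(1)},\dots,X^{(j-1)}\big)\le\kappa\mu_j,\qquad 1\le j\le d;
\end{equation}
moreover $\log d=o(\sqrt{\log k})$.
\end{enumerate}
Then $\rho(T_n,\W_n)\to0$.
\end{theorem}

When $\sigma$ is bounded, case (b) covers independent covariates, bounded copula densities and latent class models. Case (c) covers Markov chains whose initial and transition densities are bounded away from zero and infinity.

\begin{remark}
Theorem 1.1 of \cite{BDV} concerns a fixed $d$ and a fixed law. It assumes that
\[
\sup_x\left|\frac{\bar F_x(y)}{\sigma(x)\bar F(y)}-1\right|+\sup_{z>1/2}\left|\frac{\bar F(zy)}{z^{-\alpha}\bar F(y)}-1\right|=O\big(A(1/\bar F(y))\big)
\]
and that $k^{(1+\varepsilon)/2}A(1/p_n)\to0$ for some $\varepsilon>0$. Suppose, as usual, that $A$ is regularly varying, or nonincreasing with $A(t/2)=O(A(t))$. (Some regularity of this kind is used tacitly in \cite{BDV} to pass from $y_n$ to other levels.) Then $a_n=O(A(1/p_n))$. Since $N_n/k\to1$, case (a) gives the weak convergence of $\sqrt k(\widehat C_n-C,\hat\gamma_n-\gamma)$ with $\varepsilon=0$. This removes the loss with respect to \cite{EdHZ} that is noted in \cite[Remark 1.2]{BDV}.

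The condition $\sqrt k\,a_n\to0$ cannot be relaxed to $\sqrt k\,a_n=O(1)$. Indeed, if $X$ is independent of $Y$ and $\bar F(y)=(y^{-\alpha}+y^{-2\alpha})/2$ for $y\ge1$, then $a_n\asymp p_n$, and the Hill estimator is asymptotically biased when $\sqrt k\,p_n\to1$ \cite[Theorem 3.2.5]{dHF}.
\end{remark}

\begin{remark}
No rate is required of $\mathbf y_n/y_n\to1$, although $\|\W_n\|$ may diverge with $d$. For this it matters that $T_n$ is normalised by $\sqrt{N_n}$ rather than by $\sqrt k$.
\end{remark}

\subsection{The critical dimension}\label{sec:critical}

The range in case (b) is optimal up to a power of $\log k$.

\begin{theorem}\label{thm:lower}
Assume \eqref{H}. Suppose that $C\ge c_0\Pi$, where $c_0>0$ is fixed and $\Pi$ is a product of $d$ atomless probability measures. If $d\ge D(k)\log k$, then $\rho(T_n,\W_n)\to1$. Moreover, $\|T_n-\W_n\|\to\infty$ in probability under every coupling.
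\end{theorem}

Thus $D(k)$ is the critical dimension, within a factor $\log k$ on either side, for \emph{every} model with independent continuous covariates and with $\sigma$ bounded away from zero and infinity. It also follows that $o$ cannot be replaced by $O$ in case (c). For arbitrary laws we do not determine the critical dimension: we only place it between $(\log k)^{3-o(1)}$ and $D(k)\log k$.

If $Y$ is Pareto and independent of $X$, and $\mathbf y_n$ is the $(k+1)$-th largest response, then $\widehat C_n$ is the empirical distribution function of $k$ independent draws from $C$. Both theorems therefore apply to the classical multivariate Donsker theorem as well.

The three cases of Theorem~\ref{thm:main} come from a single criterion in terms of Kolmogorov widths. Let $R(C,\eps)$ be the least dimension of a linear subspace of $L^2(C)$ that comes within distance $\eps$ of every $\one_{O_x}$, $x\in\mathbb X$.

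\begin{theorem}\label{thm:criterion}
Assume \eqref{H} and let $\eps_n:=d^{-1/2}(\log k)^{-3/4}$. If
\begin{equation}\label{criterion}
R(C,\eps_n)\,(d\log k)^{12}=o(k),
\end{equation}
then $\rho(T_n,\W_n)\to0$.
\end{theorem}

The exponent $12$ is unimportant. What matters is that $R(C,\eps_n)$ enters with the power one. A higher power would change the constant in the exponent of $D(k)$.

\section{A coupling approach}\label{sec:coupling}

In this section \eqref{H} and \eqref{criterion} hold and $n$ is large. We put $q:=d\log k$. Since $R(C,\eps_n)\ge1$, we have $q=o(k^{1/12})$. The letter $c$ denotes positive constants that may change from line to line. They depend only on $\gamma$, and later on $\kappa$ or $c_0$. Auxiliary variables are built on product extensions of the probability space, and all random errors are bounded by measurable suprema, so outer expectations cause no difficulty.

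Let $P$ be the law of $(X,Y/y_n)$ given $Y>y_n/2$. The limit model is the law $Q$ on $\R^d\times(1/2,\infty)$ defined by
\[
Q\big(S\times(z,\infty)\big)=C(S)\pi(z),\qquad \pi(z):=(2z)^{-\alpha}.
\]
The definition of $a_n$ gives, for all $z\ge1/2$ and all Borel sets $S$,
\begin{equation}\label{PQ}
\left|\frac{P(\R^d\times(z,\infty))}{\pi(z)}-1\right|\le ca_n,\qquad
\big|(P-Q)\big(S\times(z,\infty)\big)\big|\le ca_n .
\end{equation}
Let $\F$ consist of the functions
\[
f_{x,z}(u,v):=\big(\one_{\{u\le x\}}-C(x)\big)\one_{\{v>z\}},\qquad
g_z(u,v):=\big(\log(v/z)-\gamma\big)\one_{\{v>z\}},
\]
for $x\in\mathbb X$ and $z\in[1/2,2]$. They are centred under $Q$. Their envelope $H(u,v):=1+\gamma+\log(2v)$ has fourth moment at most $c$ under $P$ and $Q$.

We use the following maximal inequality \cite[Corollary 5.1]{CCK}. Let $\mathcal H$ be a pointwise measurable class with envelope $H_0$. Say that it has characteristics $(A_0,\nu)$, with $A_0\ge e$ and $\nu\ge1$, if its $L^2(\mu)$ covering number at radius $t\|H_0\|_{L^2(\mu)}$ is at most $(A_0/t)^\nu$ for all probability measures $\mu$ and all $t\in(0,1]$. Let $\omega_1,\dots,\omega_m$ be i.i.d., and suppose that $\sup_{h\in\mathcal H}\|h\|_2\le\delta\le\|H_0\|_2<\infty$ under their law. Then, with $\Lambda:=\nu\log(A_0\|H_0\|_2/\delta)$,
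\begin{equation}\label{maximal}
\E\sup_{h\in\mathcal H}\Big|\frac1{\sqrt m}\sum_{i=1}^m\big(h(\omega_i)-\E h(\omega_i)\big)\Big|
\le c\Big(\delta\sqrt\Lambda+\frac{\Lambda}{\sqrt m}\big\|\max_{i\le m}H_0(\omega_i)\big\|_2\Big).
\end{equation}
The last norm is at most $m^{1/4}\|H_0\|_4$.

A finite class has characteristics $(e|\mathcal H|,1)$. The sets $O_x\times(z,\infty)$ have VC dimension at most $d+1$, and $g_z$ is the difference of two families monotone in $z$. By \cite[Theorem 2.6.7]{vdVW}, the class $\F$ therefore has characteristics $(c,cd)$. So do the classes of differences used below. Pointwise measurability follows by approximating $x$ and $z$ from above.

\medskip
\noindent\textbf{Coupling construction.} As in \cite{BDV}, we start from a maximal coupling, but we apply it to the covariate together with a discretised response. Let $L:=\lceil k^{1/6}\rceil$. Cut $(1/2,\infty)$ at the points $e^{l/L}/2$, $1\le l\le L^2$, into $L^2+1$ left-open intervals. Let $\iota(v)$ be the interval that contains $v$.
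\begin{itemize}
\item Draw a maximal coupling of the images of $P$ and $Q$ under $(u,v)\mapsto(u,\iota(v))$.
\item Complete each of the two draws by its conditional law. This gives $\omega=(U,Z)\sim P$ and $\omega^*=(U^*,Z^*)\sim Q$.
\end{itemize}
Let $(\omega_i,\omega_i^*)_{i\le m}$ be independent copies of $(\omega,\omega^*)$, and put
\[
S_m(f):=\frac1{\sqrt m}\sum_{i=1}^mf(\omega_i),\qquad S_m^*(f):=\frac1{\sqrt m}\sum_{i=1}^mf(\omega_i^*).
\]
We view both as elements of $\ell^\infty(\F)$, with norm $\|\cdot\|_\F$.

\begin{proposition}\label{prop:coupling}
Uniformly in $k\le m\le2^{\alpha+1}k$,
\[
\E\|S_m-S_m^*\|_\F\le c\big(\sqrt k\,a_n+k^{-1/24}\sqrt q+qk^{-1/4}\big)\to0 .
\]
\end{proposition}

\begin{proof}
We treat the mean and the centred part separately. By \eqref{PQ}, $|Pf_{x,z}|\le ca_n$ and
\[
|Pg_z|=\Big|\int_z^\infty\Prob(Z>v)\frac{dv}v-\gamma\,\Prob(Z>z)\Big|\le ca_n .
\]
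The mean of $S_m-S_m^*$ thus has norm at most $c\sqrt k\,a_n$.

Again by \eqref{PQ}, the two images in the construction are at total variation distance at most $cL^2a_n\le ck^{-1/6}$. The unbounded interval has $Q$-probability $e^{-\alpha L}$. Hence, outside an event of probability at most $ck^{-1/6}$, we have $U=U^*$ and $|\log(Z/Z^*)|\le1/L$. For fixed $z$, the event $\{|\log(Z^*/z)|\le1/L\}$ has probability at most $2\alpha/L$. Outside these two events $\one_{\{Z>z\}}=\one_{\{Z^*>z\}}$, so that $|f(\omega)-f(\omega^*)|\le1/L$ for $f=f_{x,z}$ and for $f=g_z$. On these events we use the envelope and H\"older's inequality. This gives
\[
\sup_{f\in\F}\|f(\omega)-f(\omega^*)\|_2\le ck^{-1/24}.
\]
Now apply \eqref{maximal} to the functions $(\omega,\omega^*)\mapsto f(\omega)-f(\omega^*)$, for which $\Lambda\le cq$.
\end{proof}

Let $\G$ be the $Q$-Brownian bridge indexed by $L^2(Q)$, in a version that is uniformly continuous on $\F$.

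\begin{proposition}\label{prop:gauss}
Uniformly in $k\le m\le2^{\alpha+1}k$, we have $\rho(S_m^*,\G)\to0$ in $\ell^\infty(\F)$.
\end{proposition}

\begin{proof}
Write $\eps=\eps_n$ and $R=R(C,\eps)$, and let $V\subset L^2(C)$ be a subspace attaining $R$. Take a grid of mesh $\eps^2$ in $[1/2,2]$. Let $V'\subset L^2(Q)$ be spanned by the functions $g_z$, $\one_{\{v>z\}}$ and $h(u)\one_{\{v>z\}}$, with $z$ in the grid and $h\in V$. Then $R':=\dim V'\le cR\eps^{-2}$. Moving $z$ by $\eps^2$ moves $f_{x,z}$ and $g_z$ by at most $c\eps$ in $L^2(Q)$. Hence every $f\in\F$ is within $c\eps$ of $V'$.

Let $\psi=(\psi_1,\dots,\psi_{R'})$ be an orthonormal basis of $V'$, and let $|\cdot|$ be the Euclidean norm. Put
\[
\beta^2:=R'\eps^{-4},\qquad \bar\psi:=\psi\one_{\{|\psi|\le\beta\}},\qquad \theta_f:=Q(f\psi).
\]
Then $|\theta_f|\le c$, and $Q(|\psi|>\beta)\le\eps^4$ by Markov's inequality. Therefore
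\begin{equation}\label{remainder}
\|f-\langle\theta_f,\bar\psi\rangle\|_2\le\|f-\langle\theta_f,\psi\rangle\|_2+\|H\|_4\,Q(|\psi|>\beta)^{1/4}\le c\eps .
\end{equation}
Since $q^6\eps^{-6}\le q^{12}$, condition \eqref{criterion} gives
\begin{equation}\label{beta}
q^6\beta^2=o(k).
\end{equation}
The vectors $\xi_i:=\bar\psi(\omega_i^*)-Q\bar\psi$ are centred, have norm at most $2\beta$, and have covariance at most the identity. The Gaussian vector $\zeta:=\G(\bar\psi)$ has the same covariance. Put $\bar\xi:=m^{-1/2}\sum_{i\le m}\xi_i$.

Choose an $\eps$-net $\F_0\subset\F$ in $L^2(Q)$ with $\log|\F_0|\le cq$. Let $f^0\in\F_0$ be a point nearest to $f$. We apply \eqref{maximal} twice, each time with $\delta=c\eps$ and $\Lambda\le cq$. The first class is $\{f-f':f,f'\in\F,\ \|f-f'\|_2<2\eps\}$. The second consists of the remainders in \eqref{remainder} for $f\in\F_0$, with envelope $H+c\beta$. Together they give
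\[
\E\sup_{f\in\F}\big|S_m^*(f)-\langle\theta_{f^0},\bar\xi\rangle\big|\le c\big(\eps\sqrt q+qk^{-1/4}+q\beta k^{-1/2}\big).
\]
For the same two classes, Dudley's entropy bound \cite[Corollary 2.2.8]{vdVW} and the usual bound for finite Gaussian maxima give
\[
\E\sup_{f\in\F}\big|\G(f)-\langle\theta_{f^0},\zeta\rangle\big|\le c\eps\sqrt q .
\]
Finally, Lemma~\ref{lem:clt} with $\Theta=\{\theta_f/c:f\in\F_0\}$ shows that
\[
\rho\Big(\big(\langle\theta_{f^0},\bar\xi\rangle\big)_{f\in\F},\big(\langle\theta_{f^0},\zeta\rangle\big)_{f\in\F}\Big)\le c\,(q^4\beta^2/k)^{1/6}.
\]
All three bounds tend to zero, by \eqref{beta} and because $\eps\sqrt q=(\log k)^{-1/4}$ and $q=o(k^{1/12})$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:criterion}}

\underline{Step 1: reduction to deterministic thresholds.} Let $T_n(z)$ be the statistic $T_n$ computed with the threshold $zy_n$. Choose $\eta_n\to0$ such that $\mathbf y_n/y_n$ lies in $I_n:=[e^{-\eta_n},e^{\eta_n}]$ with probability tending to one. On that event, every $1$-Lipschitz $\Phi:\mathbb D\to[0,1]$ satisfies
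\begin{equation}\label{sandwich}
\inf_{z\in I_n}\Phi(T_n(z))\le\Phi(T_n)\le\sup_{z\in I_n}\Phi(T_n(z)).
\end{equation}
It suffices to show that both bounds have expectation $\E\Phi(\W_n)+o(1)$, uniformly in $\Phi$.

These bounds depend only on the $M$ observations with $Y_i>y_n/2$. We have $M/k\to2^\alpha$ in probability. Given $M=m$, the corresponding pairs $(X_i,Y_i/y_n)$ are i.i.d. with law $P$. We may therefore take them to be $\omega_1,\dots,\omega_m$, provided that our estimates are uniform in $k\le m\le2^{\alpha+1}k$.

\medskip
\noindent\underline{Step 2: Gaussian approximation.} For $h\in\ell^\infty(\F)$ and $z\in[1/2,2]$, put
\[
h[z]:=\pi(z)^{-1/2}\Big(\big(h(f_{x,z})\big)_{x\in\mathbb X},\ h(g_z)\Big)\in\mathbb D .
\]
Let $\pi_m(z)$ be the proportion of the $\omega_i$ whose last coordinate exceeds $z$. When it is positive,
\[
T_n(z)=\big(\pi(z)/\pi_m(z)\big)^{1/2}S_m[z].
\]
By \eqref{PQ} and the Dvoretzky--Kiefer--Wolfowitz inequality, $\sup_z|\pi_m(z)-\pi(z)|=O_\Prob(k^{-1/2})$. By \eqref{maximal} and Proposition~\ref{prop:coupling}, $\|S_m\|_\F=O_\Prob(\sqrt q)$. Since $\pi\ge4^{-\alpha}$ on $[1/2,2]$, we get
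\[
\sup_{z\in I_n}\|T_n(z)-S_m[z]\|=O_\Prob\big(\sqrt{q/k}\big)=o_\Prob(1).
\]
The maps $\Phi^-(h):=\inf_{z\in I_n}\Phi(h[z])$ and $\Phi^+(h):=\sup_{z\in I_n}\Phi(h[z])$ take values in $[0,1]$ and are $2^\alpha$-Lipschitz. By Propositions~\ref{prop:coupling} and~\ref{prop:gauss}, the two bounds in \eqref{sandwich} thus have expectations $\E\Phi^-(\G)+o(1)$ and $\E\Phi^+(\G)+o(1)$, uniformly in $\Phi$.

\medskip
\noindent\underline{Step 3: oscillation of the Gaussian process.} For $z\le z'$, direct computation gives
\[
Q(f_{x,z}f_{x',z'})=\pi(z')\big(C(x\wedge x')-C(x)C(x')\big),\qquad Q(g_zg_{z'})=\pi(z')\gamma^2 .
\]
Also $Q(f_{x,z}g_{z'})=0$ for all $z,z'$. Hence $\mathbb U_t:=\G[e^{\gamma t}]$ has the law of $\W_n$, and the cross-covariance of $\mathbb U_s$ and $\mathbb U_t$ is $e^{-|t-s|/2}$ times the covariance of $\W_n$. The paths of $\mathbb U$ are continuous because $\G$ is uniformly continuous on $\F$. Lemma~\ref{lem:ou} now yields
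\[
|\E\Phi^\pm(\G)-\E\Phi(\W_n)|\le c\sqrt{\eta_n}\to0 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We verify \eqref{criterion} in each case. First note that for probability measures with $C\le C_1+\dots+C_K$,
\begin{equation}\label{mixture}
R(C,\eps\sqrt K)\le\sum_{i=1}^KR(C_i,\eps).
\end{equation}
Indeed, let $w_i$ be the density of $C_i$ with respect to $\sum_jC_j$, and let $h_i$ be within $\eps$ of $\one_{O_x}$ in $L^2(C_i)$. By convexity, $(\one_{O_x}-\sum_iw_ih_i)^2\le\sum_iw_i(\one_{O_x}-h_i)^2$. The right side has integral at most $K\eps^2$ against $\sum_jC_j$.

\subsubsection{Case (b)}

We truncate a tensor product expansion, using a mesh that is graded towards the end of each axis.

\begin{lemma}\label{lem:product}
There is an absolute constant $c_1\ge1$ such that, for every product probability measure $\Pi$ on $\R^d$ and every integer $s\ge\max(1,\log_2d)$,
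\[
R(\Pi,3\cdot2^{-s/2})\le(c_1d)^s .
\]
\end{lemma}

\begin{proof}
The measure $\Pi$ is the image of Lebesgue measure on $(0,1)^d$ under the marginal quantile functions. This map pulls orthants back to orthants. Conditional expectation given the map is a linear contraction that fixes these pull-backs. It is therefore enough to treat Lebesgue measure.

After reflection, we have to approximate the indicators of the sets $\prod_i[t_i,1)$ with $t_i\in[0,1]$. Replace every $t_i<2^{-2s}$ by $0$. This costs at most $(d2^{-2s})^{1/2}\le2^{-s/2}$ in $L^2$.

Partition $(0,1)$ into $(0,2^{-2s})$ and the intervals $[2^{-l-1},2^{-l})$, $0\le l<2s$. For $j\ge0$, cut each of these into $2^j$ equal cells, and let $E_j$ be the conditional expectation given the cells. Let $E_{-1}$ be the mean. The projections $\Delta_{-1}:=E_{-1}$ and $\Delta_j:=E_j-E_{j-1}$, $j\ge0$, are mutually orthogonal and sum to the identity of $L^2(0,1)$. For $j\ge0$, the rank of $\Delta_j$ is at most $3s2^j$.

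Let $t=0$ or $t\in[2^{-2s},1]$, and put $e_j(t):=\|\Delta_j\one_{[t,1)}\|_2^2$. Then
\[
e_{-1}(t)=(1-t)^2,\qquad\sum_{j\ge0}e_j(t)=t(1-t),\qquad e_j(t)\le t2^{-j}\quad(j\ge0).
\]
To see the last bound for $j\ge1$, note that the indicator is constant on all cells of level $j-1$ but at most one. That cell has length at most $t2^{1-j}$, and the conditional variance on it is at most $1/4$. It follows that
\[
e_{-1}(t)+2\sum_{j\ge0}e_j(t)=1-t^2\le1,\qquad
e_{-1}(t)+\frac14\sum_{j\ge0}2^{j/2}e_j(t)\le(1-t)^2+t\le1 .
\]
For $\mathbf j\in\{-1,0,1,\dots\}^d$, let $r(\mathbf j):=\#\{i:j_i\ge0\}$ and $|\mathbf j|:=\sum_i\max(j_i,0)$. The projection of our indicator by $\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d}$ has squared norm $e_{\mathbf j}:=\prod_ie_{j_i}(t_i)$. Multiplying the preceding inequalities over the coordinates gives
\[
\sum_{\mathbf j}2^{r(\mathbf j)}e_{\mathbf j}\le1,\qquad\sum_{\mathbf j}4^{-r(\mathbf j)}2^{|\mathbf j|/2}e_{\mathbf j}\le1 .
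\]
So the terms with $r(\mathbf j)>s$ contribute at most $2^{-s}$ to the squared norm. The same holds for the terms with $r(\mathbf j)\le s$ and $|\mathbf j|>6s$. We keep the ranges of all other projections. The total error is at most $(1+\sqrt2)2^{-s/2}$, and the dimension is at most
\[
\sum_{r\le s}\binom dr\binom{6s+r}r(3s)^r2^{6s}\le2^{13s}(3d)^s\sum_{r\le s}\frac{s^r}{r!}\le(3e2^{13}d)^s .\qedhere
\]
\end{proof}

Assume (b), and put $L:=\sqrt{\log_2k}$ and $\lambda:=\log_2\log k$. The hypothesis reads $\log_2d+\frac12\log_2K\le L-\lambda$. Let $s$ be the least integer with $9K2^{-s}\le\eps_n^2$. Then
\[
\max(1,\log_2d)\le s\le\log_2(dK)+\tfrac32\lambda+5 .
\]
By \eqref{mixture} and Lemma~\ref{lem:product}, $R(C,\eps_n)\le K(c_1d)^s$. The inequality of arithmetic and geometric means gives
\[
s\log_2(c_1d)\le\big(L-\lambda/4+c\big)^2=\log_2k-L\lambda/2+O(L).
\]
Moreover $\log_2\big(K(d\log k)^{12}\big)=O(L)$. Since $\lambda\to\infty$, condition \eqref{criterion} follows.

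\subsubsection{Cases (a) and (c)}

Part (i) of the next lemma adapts to real coordinates a two-phase argument for set disjointness. The first phase goes back to Babai, Frankl and Simon \cite{BFS}. The balance that gives the exponent $1/3$ appears in \cite[Section 4.1]{BGK} and, with Chebyshev polynomials, in the learning algorithm of Diakonikolas, Kane and Ren \cite{DKR}.

\begin{lemma}\label{lem:general}
Let $\mu$ be a probability measure on $\R^d$. Let $0<\eps\le1/2$ and $\ell:=\log(2d/\eps)$.
\begin{enumerate}
\item[(i)] We have $\log R(\mu,3\eps)\le c\,d^{1/3}\ell^2$.
\item[(ii)] If $\mu$ is the law of a vector satisfying \eqref{regular}, then $\log R(\mu,3\eps)\le c\,\ell^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L:=\lceil d/\eps^2\rceil$, and let $F_j$ be the marginal distribution functions of $\mu$. Form $\Gamma_j$ by choosing one point in each nonempty set $\{t\le\infty:\lfloor LF_j(t)\rfloor=l\}$, $0\le l\le L$, with the choice $\infty$ for $l=L$. Put $\Gamma:=\prod_j\Gamma_j$. Every $\one_{O_x}$ is within $\sqrt{d/L}\le\eps$ of one with $x\in\Gamma$. It remains to approximate these within $2\eps$.

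Let $w(u,x):=\#\{j:u_j>x_j\}$, so that $O_x=\{w(\cdot,x)=0\}$. Let $\mathcal P_r$ be the span of the products of at most $r$ functions $\one_{\{u_j>t\}}$ with $t\in\Gamma_j$. Then $\log\dim\mathcal P_r\le cr\ell$. For $x\in\Gamma$, the space $\mathcal P_r$ contains every polynomial of degree at most $r$ in $w(\cdot,x)$.

\medskip
(i) Rounding $u$ up to $\Gamma$ leaves $w(u,x)$ unchanged for $x\in\Gamma$. We may thus suppose that $\mu$ is carried by $\Gamma$, and regard $O_x$ as a subset of $\Gamma$. Let $b:=\lceil d^{2/3}\rceil$ and $K_{x'}:=\{u\in\Gamma:w(u,x')\le b\}$. These sets increase with $x'$.

There are at most $(L+1)^{2d}$ sets $O_x\setminus K_{x'}$ with $x,x'\in\Gamma$. Draw $N:=\lceil2d\eps^{-2}\log(L+1)\rceil+1$ independent points from $\mu$. By the union bound, some realisation $\Gamma_0$ of these points meets each of these sets that has mass greater than $\eps^2$. Note that $\log(N+1)\le c\ell$.

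Let $r_0:=\lceil2d/b\rceil$, and let $u,u^1,\dots,u^{r_0}$ be independent and uniform on a nonempty set $\Gamma_1\subset\Gamma$. By exchangeability, $u_j>\max_iu_j^i$ with probability at most $1/(r_0+1)$. With maxima taken coordinatewise, this gives $\E\,w(u,\max_iu^i)\le b/2$. By Markov's inequality, some choice of $u^1,\dots,u^{r_0}\in\Gamma_1$ leaves at most half of $\Gamma_1$ outside $K_{\max_iu^i}$.

Fix $x\in\Gamma$. Apply this observation to $\Gamma_0\cap O_x$, then to the points left over, and so on. Nothing is left after $\lfloor\log_2N\rfloor+1$ rounds. Let $x'$ be the maximum of all points chosen, or the least point of $\Gamma$ if there are none. Then $x'\le x$ and $\Gamma_0\cap O_x\subset K_{x'}$. By the choice of $\Gamma_0$,
\[
\mu(O_x\setminus K_{x'})\le\eps^2 .
\]
The point $x'$ is determined by at most $cd^{1/3}\ell$ points of $\Gamma_0$. As $x$ varies, it therefore takes at most $\exp(cd^{1/3}\ell^2)$ values.

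On $K_{x'}$ we have $w(\cdot,x)\le w(\cdot,x')\le b$. The Chebyshev polynomial $\mathsf T_r$ is bounded by $1$ on $[-1,1]$ and satisfies $\mathsf T_r(1+1/b)\ge\frac12(1+\sqrt{2/b})^r$. So for some $r\le c\sqrt b\,\ell$, the polynomial
\[
\varphi(w):=\mathsf T_r\big((b+1-w)/b\big)\big/\,\mathsf T_r(1+1/b)
\]
has $\varphi(0)=1$ and $|\varphi|\le\eps$ on $[1,b]$. The function $\one_{K_{x'}}\varphi(w(\cdot,x))$ is then within $\sqrt2\,\eps$ of $\one_{O_x}$. It lies in the sum over $x'$ of the spaces $\one_{K_{x'}}\mathcal P_r$, whose dimension is at most $\exp(cd^{1/3}\ell^2)$.

\medskip
(ii) Fix $x\in\Gamma$. Put $w:=w(\cdot,x)$ and $\lambda:=\sum_j\mu_j((x_j,\infty))$. Successive conditioning in \eqref{regular} gives
\[
\mu(w=0)\le e^{-\lambda/\kappa},\qquad\int9^w\,d\mu\le e^{8\kappa\lambda}.
\]
If $\lambda\ge2\kappa\log(1/\eps)$, the zero function is within $\eps$ of $\one_{O_x}$. Otherwise we use Bonferroni's inequality
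\[
\Big|\one_{\{w=0\}}-\sum_{i<r}(-1)^i\binom wi\Big|\le\binom wr\le3^w2^{-r}.
\]
The right side has $L^2(\mu)$ norm at most $\eps^{-8\kappa^2}2^{-r}$. This is at most $\eps$ for $r=\lceil9\kappa^2\log_2(1/\eps)\rceil$, so the space $\mathcal P_r$ suffices.
\end{proof}

In case (a), part (i) gives $\log R(C,\eps_n)\le cd^{1/3}(\log\log k)^2=o(\log k)$. In case (c) we have $C\le\lceil\kappa\rceil\mathbf P_X$, so part (ii) and \eqref{mixture} give $\log R(C,\eps_n)\le c(\log d+\log\log k)^2=o(\log k)$. In both cases $\log(d\log k)=o(\log k)$. Hence \eqref{criterion} holds, and Theorem~\ref{thm:main} is proved. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Lower bounds for couplings in fixed dimension go back to Beck \cite{Beck}, and a counting argument for the uniform norm is used in \cite{PB}. We also count the possible values of the empirical process. The main task is to choose test points at which the Gaussian process has very small ball probabilities.

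\medskip
\noindent\underline{Step 1: the test points.} For large $n$, put
\[
L:=\sqrt{\log_2k},\qquad s:=\big\lceil L+\tfrac54\log_2L\big\rceil,\qquad d':=\lfloor d/2\rfloor .
\]
The hypothesis gives $d'\ge2^LL^2/4$. Let $J_1:=\{1,\dots,d'\}$ and $J_2:=\{d'+1,\dots,2d'\}$.

Let $\mathcal I$ be a maximal family of subsets of $J_1$ of size $s^2$, any two of which share fewer than $s$ elements. A set of size $s^2$ shares $s$ or more elements with at most $\binom{s^2}s\binom{d'-s}{s^2-s}$ sets of that size. By maximality,
\[
|\mathcal I|\ge\binom{d'}s\binom{s^2}s^{-2}\ge\Big(\frac{d'}{e^2s^3}\Big)^s .
\]
Therefore
\[
\log_2|\mathcal I|\ge\big(L+\tfrac54\log_2L\big)\big(L-\log_2L-c\big)=L^2+\tfrac14L\log_2L-O(L),
\]
so that $|\mathcal I|\ge3k$ for large $n$.

Let $b_j:=b:=1/(2s)$ for $j\in J_1$, and $b_j:=1/d'$ for $j\in J_2$. Since the marginals are atomless, we can choose $t_j$ with $\Pi(u_j>t_j)=b_j$. For $I\in\mathcal I$ and $J\subset J_2$, the test point $x_{I,J}$ has $j$-th coordinate $t_j$ if $j\in I\cup J$, and $\infty$ otherwise.

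\medskip
\noindent\underline{Step 2: a small ball estimate.} Write $B(x)=W(\one_{O_x})-C(x)W(1)$ with $W=\sqrt{c_0}\,W_1+W_2$. Here $W_1$ and $W_2$ are independent Gaussian white noises with intensities $\Pi$ and $C-c_0\Pi$. Define $\chi_j$ by
\[
\one_{\{u_j\le t_j\}}=1-b_j+\sqrt{b_j(1-b_j)}\,\chi_j(u).
\]
The products $\chi_S:=\prod_{j\in S}\chi_j$, $S\subset J_1\cup J_2$, are orthonormal in $L^2(\Pi)$. The variables $W_1(\chi_S)$ are thus independent and standard normal.

Expand the indicator of each test orthant in this system. Let $B'(I,J)$ be the part of $B(x_{I,J})$ that comes from the $W_1(\chi_S)$ with $|S\cap J_1|=s$ and $|S\cap J_2|=1$. The array $B'$ is independent of the remaining part, and
\[
B'(I,J)=\sqrt{\frac{c_0v}{d'}}\Big(1-\frac1{d'}\Big)^{|J|-1/2}\sum_{j\in J}G_{I,j},
\]
where
\[
v:=\binom{s^2}sb^s(1-b)^{2s^2-s},\qquad
G_{I,j}:=\binom{s^2}s^{-1/2}\sum_{S\subset I,\,|S|=s}W_1(\chi_{S\cup\{j\}}).
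\]
No set of size $s$ lies in two members of $\mathcal I$. Hence all the $G_{I,j}$ are independent and standard normal.

We have $\binom{s^2}s\ge s^{2s}/(4\,s!)$, $(1-b)^{2s^2}\ge e^{-s-1/2}$ and $s!\le e\sqrt s(s/e)^s$. These give $v\ge c2^{-s}/\sqrt s$, and so $vd'\ge cL^{1/4}$. Thus
\[
r_n:=\sqrt{c_0vd'}\,/(64e)\to\infty .
\]
For each $I$, take for $J$ the set where $G_{I,j}$ is positive, or the set where it is negative. As $(1-1/d')^{d'}\ge1/4$, this shows that
\[
\max_J|B'(I,J)|\ge\frac18\sqrt{\frac{c_0v}{d'}}\sum_{j\in J_2}|G_{I,j}| .
\]
For $\theta>0$ we have $\E e^{-|G_{I,j}|/\theta}\le\theta$. With $\theta=1/(8e)$, Markov's inequality gives
\[
\Prob\Big(\max_J|B'(I,J)|\le r_n\Big)\le\Prob\Big(\sum_{j\in J_2}|G_{I,j}|\le\theta d'\Big)\le(e\theta)^{d'}\le2^{-d}.
\]
These events are independent over $I\in\mathcal I$. By Anderson's inequality \cite{Anderson}, translating a symmetric convex set does not increase its centred Gaussian measure. Conditioning on the remaining part of $B$, we obtain, for every deterministic array $h$,
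\begin{equation}\label{smallball}
\Prob\Big(\max_{I,J}|B(x_{I,J})-h(I,J)|\le r_n\Big)\le2^{-d|\mathcal I|}\le2^{-3dk}.
\end{equation}

\medskip
\noindent\underline{Step 3: counting.} The values of $\sqrt{N_n}(\widehat C_n-C)$ at the test points are determined by the list of the binary vectors $(\one_{\{X_i^{(j)}\le t_j\}})_{j\le2d'}$ of the exceedances. On the event $\{N_n\le2k\}$, whose probability tends to one, they therefore lie in a deterministic set $\mathcal S$ of at most $2^{2dk+1}$ arrays.

For $(h,t)\in\mathbb D$, let $\Psi(h,t)$ be the uniform distance from the array $(h(x_{I,J}))_{I,J}$ to $\mathcal S$. The function $\Psi$ is $1$-Lipschitz, and $\Prob(\Psi(T_n)=0)\to1$. On the other hand, \eqref{smallball} gives
\[
\Prob\big(\Psi(\W_n)\le r_n\big)\le2^{1-dk}\to0 .
\]
So $\Prob(\|T_n-\W_n\|>r_n)\to1$ under every coupling. The test function $\min(\Psi,1)$ shows that $\rho(T_n,\W_n)\to1$. \qed

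\section{Appendix}

The first lemma combines Lindeberg's method with a Hermite expansion in the smoothing variable. The use of such an expansion together with hypercontractivity follows Bonis \cite{Bonis}.

\begin{lemma}\label{lem:clt}
Let $\xi_1,\dots,\xi_m$ be i.i.d. centred vectors in $\R^R$, with $|\xi_i|\le\beta$ and with covariance $\Sigma$ at most the identity. Let $\zeta\sim\mathcal N(0,\Sigma)$. Let $\Theta$ be a finite subset of the Euclidean unit ball, let $p\ge\max(2,\log|\Theta|)$, and put $\|w\|_\Theta:=\max_{\theta\in\Theta}|\langle\theta,w\rangle|$. If $\Phi:\R^R\to[0,1]$ is $1$-Lipschitz for $\|\cdot\|_\Theta$, then
\[
\Big|\E\Phi\Big(\frac1{\sqrt m}\sum_{i=1}^m\xi_i\Big)-\E\Phi(\zeta)\Big|\le c\Big(\frac{p^4\beta^2}m\Big)^{1/6},
\]
where $c$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $\tau:=(p\beta^2/m)^{1/6}$. The claimed bound is $c\tau\sqrt p$, so we may suppose that $0<\tau\le1/4$. By mollification we may also suppose that $\Phi$ is smooth, with $|\langle\nabla\Phi,w\rangle|\le\|w\|_\Theta\le|w|$. Every random vector $V$ satisfies
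\begin{equation}\label{maxp}
\E\|V\|_\Theta\le e\max_{\theta\in\Theta}\|\langle\theta,V\rangle\|_p .
\end{equation}
Let $G$ be an independent standard Gaussian vector. By \eqref{maxp}, adding $\tau G$ to the argument of $\Phi$ changes each of the two expectations by at most $e\tau\sqrt p$. Having done so, we replace the $\xi_i$ one at a time by independent copies of $\zeta$.

Consider one replacement. Condition on the other summands, and call their normalised sum $w$. Let $\eta$ stand for either $\xi_1$ or $\zeta$, and put $\lambda_t:=t/(\tau\sqrt m)$. The fundamental theorem of calculus and a shift of $G$ give
\begin{align*}
&\E\Phi(w+\tau G+\eta/\sqrt m)-\E\Phi(w+\tau G)\\
&\qquad=\frac1{\sqrt m}\int_0^1\E\Big[\langle\nabla\Phi(w+\tau G),\eta\rangle\,e^{\lambda_t\langle\eta,G\rangle-\lambda_t^2|\eta|^2/2}\Big]dt\\
&\qquad=\frac1{\sqrt m}\sum_{r\ge0}\int_0^1\lambda_t^r\,dt\ \E\langle\nabla\Phi(w+\tau G),V_r\rangle .
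\end{align*}
Here $V_r:=\E[\eta\,h_r(\eta,G)\mid G]/r!$, and the Hermite polynomials $h_r$ are defined by
\[
e^{\lambda\langle v,G\rangle-\lambda^2|v|^2/2}=\sum_{r\ge0}\frac{\lambda^r}{r!}h_r(v,G).
\]
They satisfy $\E[h_r(v,G)h_r(v',G)]=r!\langle v,v'\rangle^r$. To justify the interchange of sum and expectation, note that $\operatorname{tr}\Sigma\le\beta^2$. Hence $\E|\eta|^r\le r^{r/2}\beta^r$ for both choices of $\eta$. Since $\lambda_1\beta\le\tau^2\le1/16$, the series $\sum_r\lambda_1^r\,\E|\eta|^{r+1}/\sqrt{r!}$ converges.

For both choices of $\eta$ we have $V_0=0$ and $V_1=\Sigma G$, so these terms cancel. Let $r\ge2$ and $\theta\in\Theta$, and let $\eta'$ be an independent copy of $\eta$. As $\Sigma$ is at most the identity, $|\E[\phi\,\eta]|^2\le\E\phi^2$ for every real random variable $\phi$. Therefore
\begin{align*}
r!\,\E\langle\theta,V_r\rangle^2&=\E\big[\langle\theta,\eta\rangle\langle\theta,\eta'\rangle\langle\eta,\eta'\rangle^r\big]
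=\sum_{i_1,\dots,i_{r-1}}\big|\E[\langle\theta,\eta\rangle\,\eta_{i_1}\cdots\eta_{i_{r-1}}\,\eta]\big|^2\\
&\le\E\big[\langle\theta,\eta\rangle^2|\eta|^{2r-2}\big]\le(2r)^r\beta^{2r-2}.
\end{align*}
The last step is immediate for $\xi_1$ and follows from H\"older's inequality for $\zeta$.

The variable $\langle\theta,V_r\rangle$ lies in the $r$-th Wiener chaos of $G$, on which $\|\cdot\|_p\le(p-1)^{r/2}\|\cdot\|_2$ \cite[Chapter 5]{Janson}. With \eqref{maxp} and $r^r\le e^rr!$, this gives
\[
\E\|V_r\|_\Theta\le e\,(2ep)^{r/2}\beta^{r-1}.
\]
Since $\lambda_1\beta\sqrt p=\tau^2$, one replacement costs at most
\[
\frac{2e}{\beta\sqrt m}\sum_{r\ge2}\big(\sqrt{2e}\,\tau^2\big)^r\le\frac{c\tau^4}{\beta\sqrt m}=\frac{c\tau\sqrt p}m .
\]
Summing over the $m$ replacements completes the proof.
\end{proof}

When $d$ grows, a small change of threshold may move the Gaussian process far in norm. The second lemma shows that each Lipschitz function of the process nevertheless moves little. Its proof uses the rotation argument of Maurey and Pisier \cite{Pisier}.

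\begin{lemma}\label{lem:ou}
Let $(\mathbb U_t)_{|t|\le\eta}$ be a centred Gaussian process with continuous paths in $\mathbb D$. Suppose that each $\mathbb U_t$ has the law of $\W_n$, and that the cross-covariance of $\mathbb U_s$ and $\mathbb U_t$ is $e^{-|t-s|/2}$ times the covariance of $\W_n$. Then every $1$-Lipschitz $\Phi:\mathbb D\to[0,1]$ satisfies
\[
\E\sup_{|t|\le\eta}|\Phi(\mathbb U_t)-\Phi(\mathbb U_0)|\le c\sqrt\eta ,
\]
where $c$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Fix $s$ and $t$, and define $\vartheta\in[0,\pi/2]$ by $\cos\vartheta=e^{-|t-s|/2}$. Then $\vartheta\le2\sin\vartheta\le2|t-s|^{1/2}$. The pair $(\mathbb U_s,\mathbb U_t)$ has the law of $(\W_n,\W_n\cos\vartheta+\W_n'\sin\vartheta)$, where $\W_n'$ is an independent copy of $\W_n$.

Being a tight Gaussian element, $\W_n$ is the sum of an almost surely convergent series $\sum_iG_ie_i$, with $e_i\in\mathbb D$ and with independent standard normal $G_i$ \cite[Chapter 3]{LT}. Each coordinate of $\W_n$ has variance at most $c_2^2$, where $c_2:=\max(1/2,\gamma)$. By the Cauchy--Schwarz inequality, $\phi(a):=\Phi(\sum_{i\le N}a_ie_i)$ is then $c_2$-Lipschitz on Euclidean $\R^N$, for every $N$.

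Let $G$ and $G'$ be independent standard Gaussian vectors in $\R^N$, and put $G(r):=G\cos r+G'\sin r$. For each $r$, the vector $G(r)$ and its derivative $\dot G(r)$ are independent and standard Gaussian. If $\phi$ is smooth, then
\[
\|\phi(G(\vartheta))-\phi(G(0))\|_4\le\int_0^\vartheta\big\|\langle\nabla\phi(G(r)),\dot G(r)\rangle\big\|_4\,dr\le3^{1/4}c_2\vartheta .
\]
The general case follows by mollification. Letting $N\to\infty$, we get
\[
\|\Phi(\mathbb U_t)-\Phi(\mathbb U_s)\|_4\le c|t-s|^{1/2}.
\]
Hence the largest of the $2^{j+1}$ increments over the grid of mesh $\eta2^{-j}$ has expectation at most $c\sqrt\eta\,2^{-j/4}$. Sum over $j\ge0$ and use the continuity of the paths.
\end{proof}

\end{document}
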